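# Planted Cliques Separate the Weisfeiler–Leman Hierarchy: Sharp Thresholds from Homomorphism Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing finds a clique of size $\beta\sqrt n$ planted in a random graph when $\beta>1/\sqrt e$. We determine how much further more expressive graph neural networks (GNNs) can go. Consider an architecture whose homomorphism patterns form a proper minor-closed class. We prove that its sharp detection threshold is the square root of the radius of convergence of the generating function of the connected patterns. The result covers polynomial networks of arbitrary width and weights whose patterns have $o(\log n/\log\log n)$ vertices, and it gives their exact asymptotic accuracy. The threshold is about $0.512$ for spectral invariant GNNs, $0.429$ for subgraph GNNs, and $0.332$ for networks of order two. At order $k$ it is $\Theta((k2^k)^{-1/2})$, and the optimal accuracy jumps there from below $64\%$ to $100\%$. Our main tool is an inversion formula that approximates the signed subgraph count of a pattern using homomorphism counts of its *minors* only.

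## 1 Introduction

GNN architectures are commonly compared by the graphs they distinguish. This comparison gives the Weisfeiler–Leman hierarchy, whose $k$-th level counts homomorphisms from patterns of treewidth at most $k$ [Dvořák, 2010; Dell et al., 2018]. On random inputs it says little, since the first level already identifies almost every graph [Babai et al., 1980]. What a higher level contributes to a statistical task is therefore a separate question.

Planted clique is a standard task on which to ask it. Deshpande and Montanari [2015] reach clique size $\sqrt{n/e}$ by message passing, and Levinas and Louzoun [2022] report similar performance for trained GNNs. Ma and Kunisky [2025] propose general equivariant networks as a source of algorithms for such problems and analyze one special case. To our knowledge, no sharp limit was known for any architecture above message passing. *How small a planted clique can a given GNN architecture detect, when its weights are chosen optimally?*

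We answer this question for polynomial networks. The answer depends only on how many connected patterns of each size the architecture has. See Table 1.

| Architecture | Connected patterns | Threshold $\beta$ |
|---|---|---|
| Message passing (order 1) | trees | $e^{-1/2}\approx0.607$ |
| Spectral invariant | parallel trees | $\approx0.512$ |
| Subgraph, $s$ marked vertices | acyclic after deleting at most $s$ vertices | $(2^se)^{-1/2}$ |
| Order 2 | series-parallel graphs | $\approx0.332$ |
| Order $k$ | treewidth at most $k$ | between $(ek2^k)^{-1/2}$ and $2(k2^k)^{-1/2}$ |

*Table 1: Sharp thresholds for detecting a planted clique of size $\beta\sqrt n$.*

The difficulty is that networks count homomorphisms, whereas the asymptotically independent statistics of a random graph are injective counts. Exact conversion between the two uses arbitrary quotients of a pattern, and every connected graph is a quotient of a tree. This obstructs both directions. A network might be unable to compute the injective counts of its own patterns. It might also use large weights to cancel leading terms and expose patterns outside its class. We show that neither happens asymptotically.

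Our main contributions are as follows.

1. We approximate signed injective counts by homomorphism counts of minors (Theorem 3.1). The proof combines a cumulant expansion with supermodularity and a matroid transversal theorem (Appendix A).
2. We reduce every network in our range to a test between two Gaussian vectors (Theorem 3.4). This gives the optimal accuracy and the sharp threshold (Theorem 4.1). The lower bound concerns actual error probabilities and uses no hardness conjecture.
3. We show that the thresholds strictly decrease along the hierarchy and determine their order (Theorem 4.2). The same thresholds govern node classification (Theorem 4.3).

## 2 Preliminaries

**Planted clique.** Under $\mathbb P_0$, the input is $G\sim G(n,1/2)$ on $[n]$. Under $\mathbb P_1$, all edges are added inside a uniformly random set $S$ of size $m=\lfloor\beta\sqrt n\rfloor$, where $\beta>0$ is fixed. The *accuracy* of a statistic $f$ is
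$$\operatorname{acc}(f)=\tfrac12\mathbb P_1(f>0)+\tfrac12\mathbb P_0(f\le0).$$
We write $A$ for the adjacency matrix and put $Y_{xy}=2A_{xy}-1$, so that $Y_{xx}=-1$. The standard normal distribution function is $\Phi$, and $(n)_v$ is the falling factorial.

**Patterns.** A *pattern* $F$ is a simple graph with one root. Its other vertices are *free*. We write $v(F)$, $e(F)$ and $\operatorname{aut}(F)$ for the numbers of free vertices, edges and root-preserving automorphisms. An unrooted graph is regarded as a pattern by adding an isolated root. In a *minor* of a pattern, the root is never deleted, and contracting an edge at the root yields the new root.

Fix a vertex $u\in[n]$ and define
$$\hom(F)=\sum_{\varphi}\prod_{ab\in E(F)}Y_{\varphi(a)\varphi(b)},$$
where $\varphi\colon V(F)\to[n]$ sends the root to $u$. Restricting the sum to injective maps defines the *signed count* $\operatorname{inj}(F)$. If the root is isolated, then $\hom(F)$ does not depend on $u$.

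A *pattern class* $\mathcal F$ is a minor-closed family of patterns with $e(F)=O(v(F))$. Every proper minor-closed class of graphs satisfies this edge bound [Mader, 1967]. An *$\mathcal F$-polynomial of size $D$* is a linear combination of the functions $\hom(F)$ with $F\in\mathcal F$ and $v(F)\le D$. Its coefficients may depend on $n$ arbitrarily. Since $\mathcal F$ is closed under edge deletion, using $A$ in place of $Y$ gives the same space.

**Networks.** The *atomic type* $\operatorname{atp}$ of a tuple lists the adjacency and equality indicators among its entries. A *network of order $k$*, in the folklore form [Maron et al., 2019], starts from constant features on $[n]^k$ and applies layers
$$h'(\mathbf x)=\sum_{y\in[n]}P\big(\operatorname{atp}(\mathbf x,y),\,h(\mathbf x),\,h(\mathbf x[1\leftarrow y]),\dots,h(\mathbf x[k\leftarrow y])\big).\tag{1}$$
Here $P$ is a layer-specific polynomial map of any width, and its coefficients may depend on $n$. The graph-level output is a polynomial of $\sum_{\mathbf x}h(\mathbf x)$. The node-level output is a channel of $h(u,\dots,u)$.

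Order one is message passing with global pooling. A *spectral invariant network* also feeds the walk counts $(A^j)_{xy}$, $j\le\ell$, to each layer of order one [Gai et al., 2025]. A *subgraph network* runs a network of order one for every $s$-tuple of marked vertices, which are included in the atomic types. It sums the outputs and applies a polynomial [Qian et al., 2022].

A *parallel tree* is obtained from a tree by replacing every edge with one or more internally disjoint paths. The following correspondence is standard.

**Lemma 2.1.** *For each architecture in Table 1, the graphs whose components are as listed form a pattern class $\mathcal F$, and the graph-level outputs are exactly the $\mathcal F$-polynomials. At order $k$, the node-level outputs correspond in the same way to rooted patterns of treewidth at most $k$. For fixed $k,s,\ell$, a network of depth $L$ and degree $q\ge2$ has size $O(q^{L+2})$.*

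*(Proof in Appendix C.)* Throughout, we assume
$$D=D(n)\ge2,\qquad D\log D=o(\log n).\tag{2}$$
For fixed $q$, this allows depth $(1-\varepsilon)\log_q\log n$.

Some bound on $D$ is necessary. By interpolation, a forest polynomial of unbounded size can test whether some graph with the same forest counts as $G$ has an $m$-clique. By Babai et al. [1980], this test succeeds for every $\beta>0$.

## 3 Constructing Signed Counts from Minors

Part I states the inversion formula, and Part II constructs it. Part III derives Gaussian coordinates for all networks of an architecture. Omitted proofs are in Appendices A and B.

### 3.1 Part I: Approximate Inversion

A pattern is *reduced* if no free vertex is isolated. For reduced $H$, put
$$Z_H=\operatorname{inj}(H)\big/\sqrt{\operatorname{aut}(H)\,(n-1)_{v(H)}}.$$
Distinct copies of reduced patterns have distinct edge sets. Hence the $Z_H$ of nonisomorphic patterns are orthonormal under $\mathbb P_0$, and $\operatorname{inj}(H)$ has order $n^{v(H)/2}$.

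**Theorem 3.1.** *Let $F$ be a reduced pattern with $v\ge1$ free vertices and $e$ edges. There is a function $\widehat{\operatorname{inj}}(F)$ with the following properties.*

*(a) It equals $\hom(F)$ plus a linear combination of functions $\hom(F')$, where each $F'$ is a minor of $F$ with fewer edges.*

*(b) On every input graph,*
$$\widehat{\operatorname{inj}}(F)=\operatorname{inj}(F)+\sum_ic_i\,n^{a_i}\operatorname{inj}(H_i),$$
*where each $H_i$ is reduced, $a_i\ge0$, $2a_i+v(H_i)\le v-1$, and $\sum_i|c_i|\le(v+e)^{O(v+e)}$.*

The error is thus smaller than the main term by a factor of order $\sqrt n$. The corrections in (a) can be much larger than the main term. For instance, merging the two high-degree vertices of $K_{2,t}$ contributes $n^{t+1}$ to its homomorphism count, while its signed count has order $n^{(t+2)/2}$. The corrections must therefore cancel exactly.

### 3.2 Part II: Tight Systems

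We record the ways in which edges of $F$ can collide.

A *bond* is a pair $(B,\pi)$. Here $B$ is a nonempty set of edges of $F$, and $\pi$ is a partition of their endpoints. It has either one part, or two parts with every edge of $B$ joining them. A *link* of the bond is a pair of vertices in the same part.

A *system* $M$ is a set of bonds with disjoint edge sets. Its *classes* are the connected components of $V(F)$ under its links. Its *rank* $\operatorname{rk}(M)$ is $|V(F)|$ minus the number of classes. A class is *sealed* if it avoids the root and every edge meeting it belongs to a bond of $M$. Let $\sigma(M)$ count the sealed classes, and define the *excess*
$$\operatorname{ex}(M)=\sigma(M)-\operatorname{rk}(M).$$
Since $F$ is reduced, $\operatorname{ex}(\emptyset)=0$. We call $M$ *tight* if $\operatorname{ex}(M)\ge\operatorname{ex}(M_0)$ for all $M_0\subseteq M$.

Finally, define $\hom(F/M)$ like $\hom(F)$, but sum only over maps that are constant on classes, and omit the edges in bonds from the product.

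**Lemma 3.2.** *Every system $M$ has a tight subsystem $M^\circ$ containing all its tight subsystems. If $M\neq\emptyset$ and $M^\circ=\emptyset$, then $\operatorname{ex}(M)\le-1$.*

**Lemma 3.3.** *If $M$ is tight and nonempty, then $\hom(F/M)=\pm n^{\sigma(M)}\hom(F')$ for a minor $F'$ of $F$ with fewer edges.*

We obtain $\widehat{\operatorname{inj}}(F)$ by Möbius inversion over the tight systems.

> Every collision that is large enough to matter contains a tight one. Tight collisions produce minors, so the network can subtract them without leaving its pattern class.

### 3.3 Part III: Gaussian Coordinates

An *atom* is a reduced pattern whose free vertices induce a nonempty connected graph. Let $\mathcal A$ be the set of atoms in $\mathcal F$ with at most $D$ free vertices, up to isomorphism. For $H\in\mathcal A$, define
$$X_H=\widehat{\operatorname{inj}}(H)\big/\sqrt{\operatorname{aut}(H)\,(n-1)_{v(H)}}.$$
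By Theorem 3.1(a), this is an $\mathcal F$-polynomial of size $D$.

Under $\mathbb P_0$, put $\mu=0$. Under $\mathbb P_1$ conditioned on $S$, put
$$\mu_H=\begin{cases}\beta^{v(H)}/\sqrt{\operatorname{aut}(H)}&\text{if $u\in S$ or the root of $H$ is isolated},\\0&\text{otherwise.}\end{cases}\tag{3}$$

**Theorem 3.4.** *Assume (2), and let $\xi$ be a standard Gaussian vector in $\mathbb R^{\mathcal A}$.*

*(a) Every $\mathcal F$-polynomial of size $D$ equals $p(X)$ for a polynomial $p$ of degree at most $D$.*

*(b) Under each of the laws above, uniformly over $S$ and over all $p$ of degree at most $D$,*
$$\mathbb P\big(p(X)>0\big)=\mathbb P\big(p(\xi+\mu)>0\big)+o(1).$$

> Part (a) is exact, and part (b) does not depend on the coefficients of $p$. Large weights and cancellations therefore give no additional statistical power.

## 4 Characterizing Thresholds by Counting Patterns

### 4.1 Accuracy Is Determined by a Generating Function

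Let $\mathcal F$ be a proper minor-closed class of graphs, and let $c_v$ count its connected members on the vertex set $[v]$. Define
$$C(x)=\sum_{v\ge1}\frac{c_vx^v}{v!},\qquad d_D^2=\sum_{v=2}^D\frac{c_v\beta^{2v}}{v!}.$$
Let $\beta_{\mathcal F}$ be the square root of the radius of convergence of $C$.

**Theorem 4.1.** *Under (2), the best accuracy of an $\mathcal F$-polynomial of size $D$ is $\Phi(d_D/2)+o(1)$. In particular, it stays bounded away from one if $\beta<\beta_{\mathcal F}$. It tends to one if $\beta>\beta_{\mathcal F}$ and $D\to\infty$.*

*Proof.* Here the atoms are the connected members of $\mathcal F$ with at least two vertices. Each has $v!/\operatorname{aut}(H)$ labelings, so (3) gives $|\mu|=d_D$. By Theorem 3.4, the accuracy is within $o(1)$ of that of a test between $N(0,I)$ and $N(\mu,I)$. The Neyman–Pearson lemma bounds this by $\Phi(|\mu|/2)$. The $\mathcal F$-polynomial $\langle\mu,X\rangle-|\mu|^2/2$ attains the bound up to $o(1)$. ∎

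Thus, above the threshold, every accuracy below one is reached with a size independent of $n$. Appendix C evaluates the entries of Table 1.

### 4.2 Every Level of the Hierarchy Lowers the Threshold

Write $\beta_k$ for the threshold of the class of treewidth at most $k$.

**Theorem 4.2.** *For every $k\ge1$,*
$$\frac1{\sqrt{ek2^k}}\le\beta_k\le\frac2{\sqrt{k2^k}},\qquad\beta_{k+1}\le\frac{\beta_k}{\sqrt2}.$$
*If $\beta\le\beta_k$, every network of order $k$ satisfying (2) has accuracy at most $\Phi(1/\sqrt8)+o(1)$, where $\Phi(1/\sqrt8)<0.64$.*

*(Proof in Appendix C.)* A subgraph network with $k-1$ marks also stores features on $k$-tuples. Its threshold is larger by a factor $\Theta(\sqrt k)$.

For a node-level output $f$ at $u$, define the true and false positive rates
$$\mathrm{TP}=\mathbb P_1(f>0\mid u\in S),\qquad\mathrm{FP}=\mathbb P_1(f>0\mid u\notin S).$$

**Theorem 4.3.** *Consider networks of order $k$ satisfying (2). If $\beta\le\beta_k$, all of them satisfy $\mathrm{TP}\le\sqrt{\mathrm{FP}}/\beta+o(1)$. If $\beta>\beta_k$ and $D\to\infty$, some of them achieve $\mathrm{TP}\to1$ and $\mathrm{FP}\to0$.*

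*(Proof in Appendix C.)* At or below the threshold, a network that selects $o(n)$ vertices in expectation therefore finds a vanishing expected fraction of the clique.

### 4.3 Fixed Smooth Networks Obey the Same Bound

**Proposition 4.4.** *Let $f$ be the graph-level output of a network of order $k$ and fixed depth, with means in place of sums and fixed $C^\infty$ maps in place of polynomials. If $\beta\le\beta_k$, then for every constant $K$ and all thresholds $\tau_n$,*
$$\tfrac12\mathbb P_1(f>\tau_n+n^{-K})+\tfrac12\mathbb P_0(f<\tau_n-n^{-K})\le\Phi(d_\infty/2)+o(1).$$

*(Proof in Appendix C.)* This covers, for example, tanh and GELU networks whose output is read to inverse polynomial precision.

## 5 Related Work

Polynomial-time algorithms exist for every fixed $\beta>0$, by guessing clique vertices [Alon et al., 1998]. Kunisky and Mao [2026] give improved algorithms in this regime. Signed counts of patterns of bounded treewidth can also be estimated by randomized color coding [Alon et al., 1995; Hopkins and Steurer, 2017]. We therefore claim no new running-time bound, and no priority for the use of such counts. Our contribution is that deterministic equivariant networks attain the thresholds in Table 1, and that no choice of weights improves them.

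For message passing, the closest results are the optimality theorems of Celentano et al. [2020] and Montanari and Wein [2022]. Jones and Pesenti [2024] show that first-order iterations are asymptotically described by tree diagrams. Theorem 3.1 extends that principle to minor-closed classes. Asymptotic normality of connected signed counts is due to Janson [1994]. Our quantitative version uses Stein's method in the manner of Nourdin et al. [2010], and the passage to polynomial thresholds follows Mossel et al. [2010].

Zhang et al. [2024] and Gai et al. [2025] describe GNN architectures by their homomorphism patterns. Exact subgraph counting is governed by the quotients of a pattern [Curticapean et al., 2017], whereas our approximation needs only minors.

The number of graphs of treewidth two was determined asymptotically by Bodirsky et al. [2007]. For general $k$, Baste et al. [2018] bound the growth constant between orders $k2^k/\log k$ and $k2^k$. Our proof of Theorem 4.2 also uses path decompositions, with an entropy argument that removes the logarithm.

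## 6 Conclusion

For polynomial GNNs satisfying (2), the planted clique threshold and the optimal accuracy are determined by the number of connected patterns. In this statistical sense, the Weisfeiler–Leman hierarchy is strict on random inputs.

The lower bound does not cover patterns of logarithmic size, so it does not cover power iteration run to convergence. It also leaves open nonsmooth activations, and nonpolynomial activations whose weights grow with $n$.

## Appendix A: Inversion over Minors

### A.1 The Largest Tight Subsystem

For a sealed class $K$ of $M$, let $M_K$ be the set of bonds of $M$ that have an edge meeting $K$.

*Proof of Lemma 3.2.* Let $M_0\subseteq M$. If $K$ is a sealed class of $M_0$, then no bond of $M\setminus M_0$ meets it, because bonds are edge-disjoint. Thus $K$ is also a sealed class of $M$. Conversely, a sealed class $K$ of $M$ is a sealed class of $M_0$ exactly when $M_K\subseteq M_0$. Therefore
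$$\sigma(M_0)=\sum_{K\text{ sealed in }M}\mathbf 1[M_K\subseteq M_0].\tag{4}$$
Each summand is supermodular in $M_0$. The function $\operatorname{rk}(M_0)$ is the rank of the links of $M_0$ in the graphic matroid, so it is submodular. Hence $\operatorname{ex}$ is supermodular on the subsets of $M$.

If $M_1\subseteq M$ is tight, it follows that
$$\operatorname{ex}(M_0\cup M_1)\ge\operatorname{ex}(M_0)+\operatorname{ex}(M_1)-\operatorname{ex}(M_0\cap M_1)\ge\operatorname{ex}(M_0).$$
For tight $M_1,M_2\subseteq M$ and $M_0\subseteq M_1\cup M_2$, applying this twice gives $\operatorname{ex}(M_1\cup M_2)\ge\operatorname{ex}(M_0)$. So unions of tight subsystems are tight, and $M^\circ$ exists.

Suppose that $M\ne\emptyset$ and $\operatorname{ex}(M)\ge0$. Then the maximum of $\operatorname{ex}$ over the subsets of $M$ is attained at a nonempty subset. That subset is tight, so $M^\circ\ne\emptyset$. ∎

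### A.2 Tight Systems Give Minors

We use the defect form of Rado's theorem [Oxley, 2011, Section 11.2]. For a finite family $(L_K)_{K\in I}$ of sets in a matroid of rank function $r$, the largest independent partial transversal has size
$$\min_{I'\subseteq I}\Big(r\Big(\bigcup_{K\in I'}L_K\Big)+|I|-|I'|\Big).$$

*Proof of Lemma 3.3.* Let $I$ be the set of sealed classes of $M$, and let $L_K$ be the set of links of the bonds in $M_K$. For $I'\subseteq I$, put $M_0=\bigcup_{K\in I'}M_K$. By (4), $\sigma(M_0)\ge|I'|$. Tightness then gives
$$\operatorname{rk}(M_0)+|I|-|I'|\ge\operatorname{rk}(M).$$
By Rado's theorem, there is an independent partial transversal of size $\operatorname{rk}(M)$. In other words, we can choose a spanning tree of links on every class, and assign to the chosen links $\lambda$ distinct sealed classes $K(\lambda)$ with $\lambda\in L_{K(\lambda)}$.

Declare the class containing $\lambda$ to be the *parent* of $K(\lambda)$. Each class has at most one parent, and unsealed classes have none. Hence each unsealed class together with its descendants forms a rooted tree, and these trees are disjoint. Classes outside these trees are sealed, and we discard them.

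For a class $Q$ in one of the trees, let $U(Q)$ be the union of $Q$ and its descendants. We show that $U(Q)$ is connected in $F$, by induction from the leaves.

Let $\lambda=\{a,a'\}$ be a chosen link in $Q$. Then $K=K(\lambda)$ is a child of $Q$, and in particular $K\ne Q$. Some bond with link $\lambda$ meets both $Q$ and $K$. It must have two parts, one inside $Q$ and one inside $K$. Thus both $a$ and $a'$ have a neighbor in $K$. Since $U(K)$ is connected, it joins $a$ to $a'$. The chosen links span $Q$, and every child arises from one of them. Hence $U(Q)$ is connected.

Contract $U(Q)$ for every unsealed class $Q$. Each edge outside the bonds has both ends in unsealed classes. Let $F'$ have the unsealed classes as vertices, with two of them adjacent when an odd number of such edges join them. Then $F'$ is a minor of $F$, and it has fewer edges because $M\ne\emptyset$.

In $\hom(F/M)$, each sealed class contributes a factor $n$. Pairs of parallel edges contribute $1$, and loops contribute $-1$. This proves the formula. ∎

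### A.3 The Cumulant Expansion

*Proof of Theorem 3.1.* Fix a map $\varphi$, and write $y_a=Y_{\varphi(a)}$ for an edge $a$ of $F$. For $E'\subseteq E(F)$, let the Wick product $[y]_{E'}$ be the coefficient of $\prod_{a\in E'}t_a$ in
$$\exp\Big(\sum_at_ay_a\Big)\Big/\ \mathbb E_0\exp\Big(\sum_at_ay_a\Big).\tag{5}$$
Multiplying by the denominator and comparing coefficients gives
$$\prod_{a\in E'}y_a=\sum_{\{B_1,\dots,B_j\}}\ \prod_i\kappa(y_a:a\in B_i)\ [y]_{E'\setminus\bigcup_iB_i}.\tag{6}$$
The sum runs over families of disjoint nonempty subsets of $E'$, including the empty family. The symbol $\kappa$ denotes the joint cumulant under $\mathbb P_0$.

*Wick products.* The ratio (5) factors over the distinct entries of $Y$. A diagonal entry contributes $1$. An off-diagonal entry $y$ contributes $1+y\tanh t$, where $t$ is the sum of the variables $t_a$ mapped to it. Hence $[y]_{E'}=0$ if some edge of $E'$ is mapped to the diagonal. Otherwise,
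$$[y]_{E'}=\prod_{b\in\varphi(E')}\tanh^{(j_b)}(0)\,Y_b,\tag{7}$$
where $j_b$ counts the edges of $E'$ mapped to $b$. Every entry in the image appears in (7) to the first power.

*Cumulants.* Let $\kappa_j$ be the $j$-th cumulant of a uniform sign, and let $N_B$ be the number of two-part bonds with edge set $B$. Give each such bond the weight $\omega=\kappa_{|B|}$. Give the one-part bond the weight $\omega=-\mathbf 1[|B|=1]-N_B\kappa_{|B|}$. Then
$$\kappa(y_a:a\in B)=\sum_\pi\omega(B,\pi)\,\mathbf 1[\varphi\text{ is constant on each part of }\pi].\tag{8}$$
To check this, distinguish three cases.

- If the edges of $B$ do not all have the same image, both sides vanish.
- If they have a common off-diagonal image, exactly one bond contributes, and it has two parts.
- If they have a common diagonal image, all bonds contribute. Their total weight is the $|B|$-th cumulant of the constant $-1$.

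Let $\omega(M)$ be the product of the weights of the bonds in $M$. Define $\operatorname{wick}(F/M)$ like $\hom(F/M)$, with the Wick product in place of the ordinary product. Summing (6) over $\varphi$ and using (8), we obtain
$$\omega(M_0)\hom(F/M_0)=\sum_{M\supseteq M_0}\omega(M)\operatorname{wick}(F/M).\tag{9}$$

*Inversion.* Define $\nu$ recursively on tight systems $M$ by
$$\sum_{M_0\subseteq M,\ M_0\text{ tight}}\nu(M_0)=\mathbf 1[M=\emptyset],$$
and set
$$\widehat{\operatorname{inj}}(F)=\sum_{M_0\text{ tight}}\nu(M_0)\,\omega(M_0)\hom(F/M_0).$$
Lemma 3.3 gives (a). The tight subsystems of any $M$ are those of $M^\circ$, so (9) gives
$$\widehat{\operatorname{inj}}(F)=\sum_{M:\,M^\circ=\emptyset}\omega(M)\operatorname{wick}(F/M).$$

Consider one term. Its sealed classes contribute $n^{\sigma(M)}$. There are $t=v-\operatorname{rk}(M)-\sigma(M)$ other classes avoiding the root, and each meets an edge outside the bonds. Group the maps by which unsealed classes coincide. By (7), each group contributes a multiple of $n^{\sigma(M)}\operatorname{inj}(H)$, where $H$ is reduced and $v(H)\le t$. Thus
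$$2\sigma(M)+v(H)\le v+\operatorname{ex}(M).$$
For $M\ne\emptyset$, this is at most $v-1$ by Lemma 3.2. For $M=\emptyset$, the injective maps give $\operatorname{inj}(F)$, and all other groups have $v(H)\le v-1$.

It remains to bound the coefficients. The numbers of systems and groups are $(v+e)^{O(v+e)}$. Both $|\kappa_j|$ and $|\tanh^{(j)}(0)|$ are at most $j!\,2^{O(j)}$. Finally, $|\nu(M)|$ is at most the number of chains of subsets from $\emptyset$ to $M$, which is at most $e^e$. This proves (b). ∎

## Appendix B: Gaussian Approximation

Here $\Delta$ denotes a quantity bounded by $D^{O(D)}$, which may change from line to line. Its constants depend only on $\mathcal F$ and $\beta$. By (2), $\Delta=n^{o(1)}$. The edge bound on $\mathcal F$ gives $|\mathcal A|\le\Delta$.

Let $W$ be the signed matrix under $\mathbb P_0$. Given $S$, obtain the planted matrix $Y$ from $W$ by setting the off-diagonal entries inside $S$ to $1$. Write $Z=(Z_H(W))_{H\in\mathcal A}$, and let $\|\cdot\|_2$ be the $L^2$ norm over $W$.

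### B.1 Planting Shifts the Coordinates

**Lemma B.1.** *We have $\|X(W)-Z\|_2\le\Delta n^{-1/2}$ and $\|X(Y)-Z-\mu\|_2\le\Delta n^{-1/4}$, with $\mu$ as in (3).*

*Proof.* Let $H$ be any reduced pattern with $v\le D$ free vertices. Split $\operatorname{inj}(H)=\sum_J\operatorname{inj}_J$ according to the set $J$ of free vertices mapped into $S$. Let $J_0\subseteq J$ consist of the vertices whose neighbors, including possibly the root, are all mapped into $S$.

On $Y$, the edges inside $S$ contribute $1$. The vertices of $J_0$ therefore contribute a constant factor of at most $m^{|J_0|}$. What remains is a sum of at most $m^{|J\setminus J_0|}n^{v-|J|}$ products of distinct independent signs. Every remaining free vertex meets a remaining edge, so each product occurs at most $v!$ times. By orthogonality,
$$\|\operatorname{inj}_J(Y)\|_2\le\Delta n^{v/2-|J\setminus J_0|/4}.\tag{10}$$
The same bound holds on $W$, with $J_0$ replaced by $\emptyset$.

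In particular, $\|\operatorname{inj}(H)\|_2\le\Delta n^{v/2}$ on both matrices. Theorem 3.1(b) now gives $\|X_H-Z_H\|_2\le\Delta n^{-1/2}$ on both matrices, for every $H\in\mathcal A$.

Now let $H$ be an atom. The terms with $J=\emptyset$ agree on $Y$ and $W$. By (10), every other term is at most $\Delta n^{v/2-1/4}$, except for a term on $Y$ with $J_0=J\ne\emptyset$. Since the free vertices induce a connected graph, this exception occurs exactly when $J$ contains all of them and either $u\in S$ or the root is isolated. The term then equals $(m)_v$ or $(m-1)_v$. After normalization, it is $\mu_H+O(\Delta n^{-1/2})$. ∎

### B.2 The Null Coordinates Are Gaussian

**Lemma B.2.** *If the second and third partial derivatives of $g\colon\mathbb R^{\mathcal A}\to\mathbb R$ are bounded by $b$, then $|\mathbb Eg(Z)-\mathbb Eg(\xi)|\le\Delta bn^{-1/2}$.*

*Proof.* Let $\partial_a$ denote differentiation in the off-diagonal sign $W_a$, and put
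$$\Gamma_{HK}=\sum_a\partial_aZ_H\,\partial_aZ_K.$$
By orthonormality, $\mathbb E\Gamma_{HK}=e(H)\mathbf 1[H=K]$. Up to normalization, $\Gamma_{HK}$ sums over pairs of copies of $H$ and $K$ with a common edge. Each pair contributes the sign product of its symmetric difference, multiplied by the number of common edges.

There are at most $\Delta$ types of overlap. Consider one with $j\ge1$ common free vertices, of which $i$ are isolated in the symmetric difference. No other free vertex is isolated there. If $i=j$, every common free vertex has the same incident edges in both copies. By connectivity the copies then coincide, and the term is constant. Otherwise, the normalized term has norm at most
$$\Delta\,n^{-(v(H)+v(K))/2}\,n^i\,n^{(v(H)+v(K)-j-i)/2}\le\Delta n^{-1/2}.$$
Hence
$$\|\Gamma_{HK}-e(H)\mathbf 1[H=K]\|_2\le\Delta n^{-1/2}.\tag{11}$$

Next, $\sum_a\|\partial_aZ_H\|_2^2=e(H)$. By symmetry under permutations fixing $u$, each summand is at most $e(H)/(n-1)$. Hypercontractivity states that $\|p\|_3\le2^{\deg(p)/2}\|p\|_2$ for a polynomial $p$ in independent signs. It follows that
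$$\sum_a\mathbb E|\partial_aZ|^3\le\Delta n^{-1/2}.\tag{12}$$

By homogeneity, $Z_H=e(H)^{-1}\sum_aW_a\partial_aZ_H$. The vector $Z$ is affine in $W_a$, and $\partial_aZ$ does not depend on $W_a$. Let $h$ have first and second partial derivatives bounded by $b'$. Averaging over $W_a$ and using Taylor's theorem gives
$$\mathbb E[W_a\,\partial_aZ_H\,h(Z)]=\mathbb E\big[\partial_aZ_H\,\langle\partial_aZ,\nabla h(Z)\rangle\big]+O\big(\Delta b'\,\mathbb E|\partial_aZ|^3\big).$$
Sum over $a$ and apply (11) and (12). With $\partial_H$ the derivative in coordinate $H$, we get
$$\mathbb E[Z_Hh(Z)]=\mathbb E[\partial_Hh(Z)]+O(\Delta b'n^{-1/2}).\tag{13}$$

Finally, put $U_t=\sqrt t\,Z+\sqrt{1-t}\,\xi$, with $\xi$ independent of $Z$. Then
$$\frac{d}{dt}\mathbb Eg(U_t)=\frac12\sum_H\mathbb E\Big[\partial_Hg(U_t)\Big(\frac{Z_H}{\sqrt t}-\frac{\xi_H}{\sqrt{1-t}}\Big)\Big].$$
Apply (13) with $b'=b\sqrt t$ to the first term, and Gaussian integration by parts to the second. The main terms cancel, leaving $O(\Delta bn^{-1/2})$. Integrating over $t\in(0,1)$ proves the lemma. ∎

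### B.3 Polynomial Thresholds

*Proof of Theorem 3.4.* (a) Give $X_H$ the weight $v(H)\ge1$. We show that $\hom(F)$ is a polynomial in $X$ of weighted degree at most $v(F)$, by induction on $e(F)$.

The function $\hom(F)$ factors over the connected components of the free vertices. An isolated free vertex gives a factor $n$. Every other component, together with the root, is an atom $H\in\mathcal A$. By Theorem 3.1(a), $\hom(H)$ is a multiple of $X_H$ plus a combination of counts of minors with fewer edges. The induction hypothesis applies to these minors.

(b) The case $p=0$ is trivial. Otherwise, let $\tilde p$ be the positive multiple of $p(\cdot+\mu)$ with $\mathbb E\tilde p(\xi)^2=1$. Let $T$ be the set $\{\tilde p>0\}$ or its complement. Write $T^\delta$ for its open $\delta$-neighborhood, and take $\delta=n^{-1/10}$.

Convolve the indicator of $T^\delta$ with a product of smooth probability densities supported in $(-\delta/|\mathcal A|,\delta/|\mathcal A|)$. This gives a function $g$ with $\mathbf 1_T\le g\le\mathbf 1_{T^{2\delta}}$. Its derivatives of order $j\le3$ are bounded by $\Delta\delta^{-j}$. By Lemmas B.1 and B.2,
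$$\mathbb P(X-\mu\in T)\le\mathbb P(\xi\in T^{2\delta})+\Delta\delta^{-1}n^{-1/4}+\Delta\delta^{-3}n^{-1/2}.$$
Both error terms are $o(1)$.

If $\xi\in T^{2\delta}\setminus T$, then
$$|\tilde p(\xi)|\le\Omega:=\sup_{|z|\le2\delta}|\tilde p(\xi+z)-\tilde p(\xi)|.$$
The Hermite expansion gives $\mathbb E|\nabla^j\tilde p(\xi)|^2\le D^j$, in the Euclidean norm on tensors. Taylor's formula therefore yields $\mathbb E\Omega\le e^{2\delta\sqrt D}-1$. By Markov's inequality, $\mathbb P(\Omega>\sqrt\delta)=o(1)$.

The inequality of Carbery and Wright [2001] states that $\mathbb P(|\tilde p(\xi)|\le\varepsilon)=O(D\varepsilon^{1/D})$ for every polynomial of degree at most $D$ and unit Gaussian norm, in any dimension. For $\varepsilon=\sqrt\delta$, this is $O(Dn^{-1/(20D)})$, which is $o(1)$ by (2).

Thus $\mathbb P(X-\mu\in T)\le\mathbb P(\xi\in T)+o(1)$. Applying this to both choices of $T$ proves (b). ∎

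## Appendix C: Architectures and Enumeration

### C.1 Networks and Their Patterns

*Proof of Lemma 2.1.* Bounded treewidth is preserved under minors. So is the property that each component becomes acyclic after deleting at most $s$ vertices.

For parallel trees, call the vertices of the underlying tree *poles*. Deleting an edge leaves at most two pendant paths in place of one path. Contracting an edge either shortens a path or merges two poles. In the latter case, their other paths become cycles or pendant edges at the merged pole. Each result is a disjoint union of parallel trees. All these classes are proper.

At order $k$, we show by induction that each channel is a linear combination of homomorphism counts with $k$ labeled vertices. The patterns have adjacency edges and equality edges, and they have a tree decomposition of width at most $k$ with all labels in one bag. Indeed, a monomial in (1) attaches such decompositions to a new bag $\{\mathbf x,y\}$, and summation unlabels $y$.

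At the output, contract the equality edges. For node-level outputs, also identify the labels, which share a bag. Neither operation raises the width above $k$. Repeated adjacency edges can be merged, and terms with an adjacency loop vanish.

The same induction handles the other architectures. A monomial in the walk counts joins $x$ to $y$ by parallel paths. Marking adds $s$ vertices whose deletion leaves a forest. In every case, a layer multiplies the number of summed vertices by at most $q$ and adds $O(q)$. Including the readouts gives the size bound.

Conversely, the usual dynamic program over a tree decomposition computes a homomorphism count. It multiplies tables on at most $k$ vertices of a bag and sums out one vertex, which is a layer of the form (1) [Dvořák, 2010; Dell et al., 2018]. For parallel trees, run it on the tree of poles. For subgraph networks, run it on the forest left after removing the marks. Separate channels give products and linear combinations. ∎

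*Proof of Proposition 4.4.* Consider the event that, for every tuple of at most $k$ distinct vertices, each pattern of adjacency to the tuple has frequency within $n^{-1/3}$ of uniform. By Hoeffding's inequality and $m=O(\sqrt n)$, it has probability $1-o(1)$ under both laws.

On this event, induction over the layers shows that each feature $h(\mathbf x)$ is within $O(n^{-1/3})$ of a constant determined by $\operatorname{atp}(\mathbf x)$. This is the concentration phenomenon of Adam-Day et al. [2024].

For each atomic type of $(\mathbf x,y)$, replace the layer map by its Taylor polynomial of degree $r$ at these constants. Do the same for the readout. Indicators of atomic types are polynomials, so the result is a polynomial network $p$ of constant size. On the event above, $|f-p|=O(n^{-(r+1)/3})$. Choose $r\ge3K$ and apply Theorem 4.1 to $p-\tau_n$. ∎

### C.2 Graphs of Bounded Treewidth

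*Proof of Theorem 4.2.*

*Upper bound on $c_v$.* For $v>k$, every graph of treewidth at most $k$ on $[v]$ is a spanning subgraph of a $k$-tree. A $k$-tree has at most $kv$ edges, and there are $\binom vk(kv-k^2+1)^{v-k-2}$ of them [Beineke and Pippert, 1969]. Stirling's formula gives $\beta_k^{-2}\le ek2^k$.

*Lower bound on $c_v$.* We build a random graph $F$. Choose a uniform ordering $x_1,\dots,x_v$ of $[v]$. Make the first *active set* $Q_k=\{x_1,\dots,x_k\}$ a clique. For $t=k+1,\dots,v$, proceed as follows.

1. Choose $y_t\in Q_{t-1}$ uniformly and join it to $x_t$.
2. Join $x_t$ to each other vertex of $Q_{t-1}$ independently with probability $1/2$.
3. Put $Q_t=(Q_{t-1}\setminus\{y_t\})\cup\{x_t\}$.

The graph $F$ is connected, and the sets $Q_{t-1}\cup\{x_t\}$ form a path decomposition of width $k$. The random choices have entropy $\log v!+(v-k)\log(k2^{k-1})$.

We bound their entropy given $F$. First reveal $x_1,\dots,x_k$ and $Q_v$, at a cost of at most $2k\log v$. Then reveal the pairs $(y_t,x_t)$ in order. Let $N_t$ count the vertices of $Q_{t-1}\setminus Q_v$ with exactly one neighbor outside $\{x_1,\dots,x_{t-1}\}$. This set is known before step $t$. It contains $y_t$, whose unique such neighbor is $x_t$. Hence step $t$ costs at most $\mathbb E\log N_t$.

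A vertex counted by $N_t$ equals $y_j$ for some $j\ge t$ and is adjacent to none of $x_t,\dots,x_{j-1}$. Given the ordering and all active sets, this has probability at most $2^{-(j-t)}$. Therefore $\sum_t\mathbb EN_t\le2(v-k)$. By concavity, $\sum_t\mathbb E\log N_t\le(v-k)\log2$.

The entropy of $F$ is at most $\log c_v$, so
$$\log c_v\ge\log v!+(v-k)\log(k2^{k-2})-2k\log v.$$
This gives $\beta_k^{-2}\ge k2^{k-2}$.

*Strictness.* A new vertex can be joined to a connected graph on $[v]$ in $2^v-1$ nonempty ways. This raises the treewidth by at most one. Hence $\beta_{k+1}^{-2}\ge2\beta_k^{-2}$.

*Behavior at the threshold.* We use a bridge-adding argument in the style of McDiarmid et al. [2005]. The series $R(x)=xC'(x)$ counts rooted connected graphs, and $xR'(x)$ counts those with an additional marked vertex. Those whose mark is the root contribute $R$.

Others arise from a rooted graph and a disjoint rooted marked graph, by joining their roots with an edge and keeping the first root. This preserves the treewidth bound. The construction is injective, because the new edge is the first edge of every path from the root to the mark. Therefore $xR'\ge R+R\cdot xR'$ for $0<x<\beta_k^2$. It follows that $R<1$ and $C'=R/x\le(1-R)R'$. Integration and monotone convergence give
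$$R(x)\le1,\qquad C(x)\le R(x)-\tfrac12R(x)^2\le\tfrac12\qquad(0<x\le\beta_k^2).\tag{14}$$
Thus $d_D^2\le1/2$ when $\beta\le\beta_k$, and Theorem 4.1 gives the accuracy bound. ∎

*Proof of Theorem 4.3.* Apply Theorem 3.4 to the rooted patterns of treewidth at most $k$. By (3), the means for $u\in S$ and $u\notin S$ have squared distance
$$\eta_D^2=\sum_H\frac{\beta^{2v(H)}}{\operatorname{aut}(H)},$$
where $H$ ranges over the atoms in $\mathcal A$ whose root is not isolated.

A connected pattern is a collection of such atoms glued at the root, and gluing preserves the treewidth bound. By the exponential formula, $\exp(\eta_\infty^2)=C'(\beta^2)$.

If $\beta\le\beta_k$, then (14) gives $\exp(\eta_D^2)\le\beta^{-2}$. The left side is the second moment of the likelihood ratio between the two Gaussians. The first claim follows from Cauchy–Schwarz.

If $\beta>\beta_k$ and $D\to\infty$, then $\eta_D\to\infty$. The hyperplane halfway between the two means gives a test, linear in $X$, whose two errors tend to zero. ∎

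### C.3 The Remaining Entries of Table 1

**Orders one and two.** Cayley's formula $c_v=v^{v-2}$ gives $\beta_1^2=1/e$. Bodirsky et al. [2007] show that the generating function of connected series-parallel graphs has radius of convergence approximately $0.1102$. Hence $\beta_2\approx0.332$.

**Subgraph networks.** Join $s$ fixed vertices to nonempty subsets of a tree on the other vertices. This gives
$$c_v\ge(2^{v-s}-1)^s(v-s)^{v-s-2}.$$
Conversely, there are at most $(v+1)^{v-1}$ forests on $[v]$, so $c_v\le\binom vs2^{sv}(v+1)^{v-1}$. The radius of convergence is therefore $1/(2^se)$.

**Spectral invariant networks.** Let $T(x)$ be the exponential generating function of parallel trees rooted at a vertex that can serve as a pole. Each parallel tree on $[v]$ has between one and $v$ such roots, so $T$ and $C$ have the same radius of convergence. Put $p=x/(1-x)$, which counts paths with nonempty interior.

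Each branch at the root has exactly one of three forms.

1. It is a bridge to a rooted parallel tree. This contributes $T$.
2. It is a cycle on which at most one other vertex carries further branches. This contributes $\frac12\sum_{j\ge2}\big(x^j+jx^{j-1}(T-x)\big)=(p+p^2/2)T-p^2/2$.
3. It consists of at least three paths to a second pole, at most one of which is a single edge. This contributes $(2e^p-2-2p-p^2/2)T$.

With $b=2e^p-1-p$, we obtain $T=x\exp(bT-p^2/2)$. Thus $U=bT$ satisfies
$$U=ze^U,\qquad z=x\,(2e^p-1-p)\,e^{-p^2/2}.$$
The solution through the origin is analytic for $0\le z<1/e$, and there is no real solution for $z>1/e$. By Pringsheim's theorem, the radius of convergence is the first positive $x$ at which $z$ crosses $1/e$. This gives $x\approx0.2618$, and hence the threshold $\sqrt x\approx0.512$.
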